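\documentclass[a4paper,11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{thm-restate}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}

\newcommand{\alg}{\text{\normalfont\scshape Alg}}
\newcommand{\opt}{\text{\normalfont\scshape Opt}}
\newcommand{\rf}{\text{\normalfont\scshape Ref}}
\newcommand{\op}[1]{\text{\normalfont\scshape #1}}
\newcommand{\E}{\mathbb{E}}

\title{Paging with Predictions Condensed Online}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Antoniadis et al.\ showed that one predicted bit per request is enough for consistent, robust and smooth paging. Their bits are defined in terms of the future of the input. We ask whether a predictor that does not know the future can always be made this succinct. Given any paging algorithm, with predictions of any kind, can its decisions be condensed \emph{online} into one bit per request without losing its guarantees?

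We show that they can, and we determine the loss. With randomization, the expected number of page faults grows by a factor of at most $2+O(\log^2 k/k)$ on every input, where $k$ is the cache size. The factor $2$ is optimal. It remains optimal if the bit is replaced by one of $o(k)$ symbols, or if the sender of the bit may look $o(k)$ steps ahead. Without randomization, the optimal factor is exactly $\lfloor\log_2(k+1)\rfloor$. For weighted paging, one bit per request and shared randomness give a constant factor. Thus, up to a constant factor in the cost, every prediction setup for paging is a one-bit setup.
\end{abstract}

\section{Introduction}

In \emph{paging}, a cache holds $k$ pages and requests to pages arrive one at a time. A request to a page outside the cache is a \emph{page fault}: the page must be loaded, and another one has to leave. The offline algorithm LFD, which evicts the page needed latest, minimizes the number of faults. Online, the best competitive ratio is $k$ for deterministic algorithms~\cite{ST85} and $H_k=\sum_{i=1}^k 1/i$ for randomized ones~\cite{FKLMSY91,MS91}.

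\emph{Learning-augmented} algorithms beat these bounds when they receive good predictions. They are judged by their ratio under perfect predictions (\emph{consistency}), under arbitrary predictions (\emph{robustness}), and as a function of the error (\emph{smoothness}). Many kinds of predictions have been studied. They include the time of the next request to the current page (\emph{reoccurrence predictions})~\cite{LV21,R20,W20,SPDD26}, the cache of an optimal algorithm (\emph{state predictions})~\cite{ACEPS20}, and whole stretches of future requests~\cite{JPS20}.

Motivated in part by the cost of communicating all this to the cache, Antoniadis et al.~\cite{ABE23} introduced two setups with one bit per request. A \emph{discard prediction} says whether LFD evicts the requested page before its next request. A \emph{phase prediction} says whether the page occurs in the next marking phase. They obtained consistent, robust and smooth algorithms for both, and suggested viewing these bits as a condensed form of the earlier, longer predictions.

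That condensation, however, is done with hindsight. Even a perfect state predictor announces that a page should go only at the moment of its eviction. The discard bit for that page was due earlier, when the page was last requested. Naming the evicted page on time takes about $\log k$ bits, and there may be an eviction at every request. This leads to the question of this paper, which to our knowledge has not been considered before.

\begin{quote}
\emph{Can every predictor for paging be condensed into one bit per request online, using only what the predictor has said so far? If so, at what cost?}
\end{quote}

The answer is yes, and for large caches the cost is a factor of exactly $2$.

\subsection{Our contribution}

To cover all prediction setups at once, we fix an algorithm that uses the long predictions and call it the \emph{reference}. An \emph{instance} consists of requests $r_1,\dots,r_n$ together with the caches $A_1,\dots,A_n$ of the reference, where $r_t\in A_t$. We assume nothing about how these caches are chosen, and we write $\rf$ for the cost of the reference. Logarithms are binary.

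\begin{definition}
A \emph{condenser} with $q$ symbols consists of an encoder and a paging algorithm $\alg$. At time $t$, the encoder sees $(r_s,A_s)_{s\le t}$ and sends a symbol $p_t\in\{1,\dots,q\}$. The algorithm sees only $(r_s,p_s)_{s\le t}$ and must serve $r_t$. The condenser has \emph{overhead} $c$ if there is a constant $b$ such that, on every instance,
\[ \E[\alg]\le c\cdot\rf+b. \]
A \emph{one-bit} condenser is one with $q=2$.
\end{definition}

Instances are fixed before any random choices are made. The constant $b$ may depend on $k$ and on the initial cache. The resource being limited is communication: the predictor and the reference still run, on the side of the encoder.

A first attempt would be to let the encoder guess discard or phase predictions. Recall from~\cite{ABE23} that an algorithm is \emph{$(\alpha,\beta,\gamma)$-competitive} if its cost is at most $\alpha\opt+\beta\eta_0+\gamma\eta_1$ plus a constant, where $\eta_0$ and $\eta_1$ count the incorrect predictions $0$ (keep) and $1$ (evict). The guarantee obtained in this way is no better than what is possible without predictions.

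\begin{restatable}{proposition}{PropOld}
\label{prop:old}
For every $N$, there is a distribution over instances with reference LFD and $\opt=N$ with the following property. If the bits of any one-bit encoder are read as discard predictions or as phase predictions, and some algorithm is $(\alpha,\beta,\gamma)$-competitive in that setup, then $\E[\alpha\opt+\beta\eta_0+\gamma\eta_1]\ge (N-1)H_k$.
\end{restatable}

Our condensers therefore use the bit differently. They report on pages that the reference has already evicted.

\paragraph{Upper bounds for paging.}
Section~\ref{sec:paging} starts with the deterministic case. Let $h_q(k)$ be the least $h$ with $q+q^2+\dots+q^h\ge k$. In particular, $h_2(k)=\lfloor\log(k+1)\rfloor$.

\begin{restatable}{theorem}{ThmDet}
\label{thm:det}
For all $q$ and $k$, there is a deterministic condenser with $q$ symbols and overhead $h_q(k)$.
\end{restatable}

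Our main result is that randomization removes the dependence on $k$.

\begin{restatable}{theorem}{ThmMain}
\label{thm:main}
There is a one-bit condenser with overhead $2+O(\log^2k/k)$. Its encoder is deterministic and does not see the random choices of the algorithm.
\end{restatable}

The factor $2$ has a simple meaning. When the reference faults, the algorithm pays once to load the page, guessing what to evict, and once more to undo the guess. There are two obstacles to paying no more than this. The reference can produce $\log k$ bits of decisions per step, so the encoder cannot keep up with it. Moreover, while the encoder is behind, wrongly evicted pages are requested and cause further faults.

We handle the first obstacle by letting the encoder name \emph{any} pages that the reference has evicted, which takes fewer bits per page as the backlog grows. For the second, we show that a backlog can only grow while new pages arrive quickly. These pages can go straight into the slots being freed, and the loads saved in this way pay for the later faults.

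The encoder can run any reference itself, so conditioning on the random choices of the reference gives the following.

\begin{corollary}
For any prediction setup and any online paging algorithm using it, the predictions can be translated online into one bit per request so that, for all requests and predictions, the expected cost grows by a factor of at most $2+o(1)$ as $k\to\infty$.
\end{corollary}

Consistency, robustness and smoothness thus all carry over, with respect to the original error measure. For example, Skachkov et al.~\cite{SPDD26} give a $1$-consistent and $H_k$-robust algorithm whose ratio is $O(1+\log(1+\eta/(k\opt)))$ for reoccurrence predictions with $\ell_1$-error $\eta$. Up to the factor $2+o(1)$, all three guarantees hold for a cache that receives one bit per request.

We also ask how much hindsight is needed to remove the factor $2$. An encoder has \emph{lookahead} $D$ if it sees $(r_s,A_s)_{s\le t+D}$ at time $t$.

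\begin{restatable}{theorem}{ThmLook}
\label{thm:look}
For every $D\ge 20k$, there is a deterministic one-bit condenser with lookahead $D$ and overhead $1+O(k/D)$.
\end{restatable}

\paragraph{Upper bounds with probe predictions.}
Theorem~\ref{thm:main} uses a block code, and its lower-order term has a large constant. In Section~\ref{sec:probe}, we give a much simpler condenser in which the two sides share random bits. Each step selects a random page from a list of candidates, and the bit, a \emph{probe prediction}, is $1$ if that page is absent from the reference cache. This condenser also tolerates incorrect bits.

\begin{restatable}{theorem}{ThmProbe}
\label{thm:probe}
There is an algorithm with probe predictions such that $\E[\alg]\le 3\rf+\E[\eta_0]+2\E[\eta_1]$ for every $k$.
\end{restatable}

With LFD as the reference, this is $(3,1,2)$-competitiveness, whereas $\alpha+\beta\ge H_k$ in both setups of~\cite{ABE23}. The reason for the difference is that a page can be probed repeatedly, and each wrong answer counts. Probing also extends to \emph{weighted paging}, in which loading a page costs its weight.

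\begin{restatable}{theorem}{ThmWeighted}
\label{thm:weighted}
For weighted paging with arbitrary positive weights, there is a one-bit condenser with shared randomness and overhead $42$.
\end{restatable}

For weighted paging, even perfect reoccurrence predictions leave the ratio at $\Omega(\log k)$~\cite{ACEPS20,JPS20}. Jiang et al.~\cite{JPS20} reach ratio $2$ by predicting, with each request, all requests up to the next one to the same page. By Theorem~\ref{thm:weighted}, one bit computed online from these predictions suffices for a constant ratio.

\paragraph{Lower bounds.}
Section~\ref{sec:lower} shows that Theorem~\ref{thm:det} is tight for all $q$ and $k$, and that Theorem~\ref{thm:main} is tight up to its lower-order term.

\begin{restatable}{theorem}{ThmDetLB}
\label{thm:detlb}
No deterministic condenser with $q$ symbols has overhead below $h_q(k)$.
\end{restatable}

\begin{restatable}{theorem}{ThmRandLB}
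\label{thm:randlb}
The following hold even with shared randomness and an optimal reference.
\begin{enumerate}
\item[(a)] No condenser with $q$ symbols has overhead below $2-q/k$.
\item[(b)] For $1\le D<k$, no one-bit condenser with lookahead $D$ has overhead below $2-3/\log(k/D)$.
\end{enumerate}
\end{restatable}

\begin{corollary}
As $k\to\infty$, the optimal randomized overhead tends to $2$ whenever $2\le q=o(k)$. With one bit and lookahead $D$, it tends to $2$ if $D=o(k)$ and to $1$ if $D=\omega(k)$.
\end{corollary}

So the first bit lowers the overhead from $H_k$ to $2+o(1)$, and the next $\log k-\omega(1)$ bits gain only $o(1)$.

\subsection{Further related work}

\paragraph{Paging with less predicted information.}
State predictions can be sent with $O(\log k)$ bits per step by naming the evicted page~\cite{ACEPS20}. The work closest to ours, besides~\cite{ABE23}, is by Sadek and Eli\'a\v{s}~\cite{SE24}. They show that one state prediction every $a\le k$ steps gives constant consistency, with a smoothness bound in which the error is multiplied by $a$. They limit the number of queries, and an answer may name many pages. Im et al.~\cite{IKPP22} limit the number of reoccurrence queries per fault, and Li et al.~\cite{LLH26} compress value predictions for metrical task systems. Each of these works concerns a particular kind of prediction.

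\paragraph{Advice complexity.}
An advice oracle is an encoder with unlimited lookahead. In that model, one bit per request gives an optimal paging algorithm~\cite{DKP09}, and Theorem~\ref{thm:look} is a blockwise version of this result. Trade-offs for fewer bits appear in~\cite{BKKKM17,M16}. Although these oracles know the future, we borrow three ideas from the area. These are spreading the description of a state over several steps~\cite{EFKR11}, using covering designs as codes~\cite{BFKM17}, and steering servers on a line by a left-or-right bit~\cite{RR15}. Dividing the cache among weight classes is also a known approach; see, e.g.,~\cite{BCKPV22}.

\paragraph{Online encoders.}
Senders that do not know the future are studied in zero-delay source coding~\cite{LL01} and in online tracking~\cite{YZ12}. There, the receiver has to approximate the input of the sender. Our receiver may stay far from the reference, as long as it does not pay much more.

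\subsection{Open problems}

\paragraph{Other online problems.}
Does the $k$-server problem have a one-bit condenser with constant overhead on every metric space? We also do not know the optimal constant for weighted paging.

\paragraph{Particular predictors.}
Theorem~\ref{thm:randlb} applies to perfect state predictions. Reoccurrence predictions reveal information earlier, so a smaller loss may be possible for them.

\section{Preliminaries}

\paragraph{Conventions.}
We assume that $k\ge2$, that the universe of pages is infinite and ordered, and that the algorithm and the reference start with the same full cache $A_0$. Cost is the number of loads, or their total weight. An algorithm is \emph{lazy} if it changes its cache only on a fault, by exchanging one page for the requested one. Every algorithm can be made lazy online at no extra cost~\cite{BE98}. We therefore assume that the reference is lazy, and we allow our algorithms not to be. We write $x^+=\max\{x,0\}$.

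\paragraph{Dead pages.}
A page is \emph{dead} at time $t$ if it is not in $A_t$.

\begin{observation}
\label{obs:charge}
Let a set $U$ start as $A_0$ and gain a page only when that page is requested. Then a dead page is removed from $U$ at most $\rf$ times. In weighted paging, these removals have total weight at most $\rf+W$, where $W$ is the weight of $A_0$.
\end{observation}
\begin{proof}
Charge each such removal to the latest eviction of the page by the reference. Two removals of one page are separated by a request to it, so they are charged to different evictions. The reference makes $\rf$ evictions in the unweighted case, and evicts weight at most $\rf+W$ in the weighted case.
\end{proof}

\paragraph{Shuffled lists.}
Our randomized algorithms keep a list of pages and cache its first $k$ entries. The first entry is the \emph{head}. The list is \emph{shuffled} if the remaining entries are in uniformly random order. We start with a shuffled list of $A_0$, with a fixed head, and use four operations.
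\begin{itemize}
\item $\op{Promote}(r)$, for $r$ on the list: swap $r$ with the head.
\item $\op{Insert}(r)$, for $r$ not on the list: move the head to a uniformly random position of the list, and then put $r$ in front.
\item $\op{Replace}(x,r)$, for a non-head entry $x$ and $r$ not on the list: overwrite $x$ with $r$, and swap $r$ with the head.
\item $\op{Delete}(x)$, for a non-head entry $x$: remove $x$.
\end{itemize}
Throughout, let
\[ K=k-1 \qquad\text{and}\qquad \theta(u)=\frac{u}{K+u}. \]

\begin{lemma}
\label{lem:list}
Under any fixed sequence of operations, the list stays shuffled, and each operation loads at most one page. On a list of length $k+u$, the expected cost of $\op{Promote}$ is at most $\theta(u)$, and that of $\op{Delete}$ is at most $1-\theta(u)$.
\end{lemma}
\begin{proof}
$\op{Promote}$ and $\op{Replace}$ rename the entries by a fixed bijection. $\op{Insert}$ adds an element at a uniform position of a uniform order, and $\op{Delete}$ removes a fixed element from it. Hence the list stays shuffled.

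After any of the first three operations, every cached page other than $r$ was cached before. $\op{Promote}$ loads $r$ only if it was not cached. $\op{Delete}$ loads at most one page, and only if $x$ was cached. A given non-head page is cached with probability $K/(K+u)=1-\theta(u)$.
\end{proof}

\section{Condensers for paging}
\label{sec:paging}

\subsection{Deterministic condenser}

\ThmDet*
\begin{proof}
Identify the $k$ cache slots with the non-root nodes of a rooted tree of depth $h_q(k)$ in which every node has at most $q$ children. A pointer starts at the root. On a fault, the symbol selects a child of the current node. The pointer moves there, and the requested page replaces the page in that slot. On reaching a leaf, the pointer returns to the root. Symbols sent on hits are ignored. The faults are thus grouped into \emph{walks}, each of length at most $h_q(k)$.

The encoder simulates the algorithm. When a walk begins at time $t$, the page $r_t$ is in $A_t$ but not in the cache, so some cached page is dead. The encoder picks one as the \emph{target} and steers the walk through its slot.

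Let $U$ start as $A_0$, gain every requested page, and lose each target when it is picked. When a walk begins, every earlier target has been evicted, and is cached only if it has been requested since. So the cache is contained in $U$, and picking a target removes a dead page from $U$. By Observation~\ref{obs:charge}, there are at most $\rf$ walks.
\end{proof}

For $q=1$, the tree is a path and the algorithm is FIFO, with its classical ratio $h_1(k)=k$.

\subsection{Randomized condenser}

We may assume that $k$ is larger than a suitable absolute constant, since Theorem~\ref{thm:det} implies Theorem~\ref{thm:main} for bounded $k$. We cut the requests into \emph{blocks} of length $L=\lceil30\log k\rceil$. For an integer $v\ge0$, define
\[
 \psi(v)=\min\bigl\{\sqrt{\theta(v)},\,L\theta(v)\bigr\},
 \qquad
 m(v)=\left\lceil \frac{L\psi(v)}{1+\psi(v)}\right\rceil .
\]
When the algorithm knows that the reference cache lies among $k+v$ candidates, the encoder will use one block to rule out $m(v)$ of them.

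Note that $\psi\le1$, $m(0)=0$ and $m\le\lceil L/2\rceil$. The function $\theta$ is $1/K$-Lipschitz. The function $y\mapsto\min\{\sqrt y,Ly\}$ is concave and increasing with slope $L$ at $0$, so $\psi$ is $L/K$-Lipschitz. For every $v$, we have
\begin{equation}
\label{eq:two}
 m\,(1+\psi)\ge L\psi
 \qquad\text{and}\qquad
 m\,(\theta+\psi)\ge L\theta .
\end{equation}
The first inequality holds by definition. If $\psi=\sqrt\theta$, multiplying it by $\psi$ gives the second. Otherwise $\psi=L\theta>0$, and the second follows from $m\ge1$.

We first show that $L$ bits suffice to name $m(v)$ dead pages, provided that the encoder may choose which ones. The proof is the standard random construction of a covering design.

\begin{lemma}
\label{lem:code}
For every $v\ge0$ and every set $V$ of size $k+v$, there is a sequence of $2^L$ subsets of $V$, each of size $m(v)$, such that every $k$-subset of $V$ is disjoint from at least one of them.
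\end{lemma}
\begin{proof}
The case $v=0$ is trivial. Let $v\ge1$ and $m=m(v)$, and fix $V'\subseteq V$ of size $\min\{k+v,4k\}$. Draw $2^L$ independent uniform $m$-subsets of $V'$. Suppose that each draw avoids any given $k$-subset of $V$ with probability at least $\pi$. These $k$-subsets have at most $2^{4k}$ distinct intersections with $V'$, so the construction fails with probability at most $2^{4k}\exp(-2^L\pi)$. It therefore suffices to show that $2^L\pi\ge4k$.

If $v\ge3k$, we can take $\pi=\bigl(\frac{3k-m+1}{4k}\bigr)^m\ge2^{-m}\ge 2^{-L/2-1}$, which is enough.

If $v<3k$, let $x=1/\sqrt{\theta(v)}$, so that $x^2\le k$. We have
\[ m-1\le \frac{L}{1+x}\le L\sqrt{\theta(v)}\le \frac{Lv}{\sqrt K}. \]
Hence, for large $k$,
\[
 \frac{v-m+1}{k+v}\ge\Bigl(1-\frac{L}{\sqrt K}\Bigr)\Bigl(1-\frac1k\Bigr)\theta(v)\ge\frac{0.9}{x^2},
\]
and we can take $\pi=(0.9/x^2)^m$. The maximum of $2\log x-0.9x$, attained at $x=2/(0.9\ln2)$, is below $0.5$, and $\log(1/0.9)<0.2$. So $\log(x^2/0.9)\le0.9(1+x)$, and
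\[
 \log\frac1\pi\le\Bigl(1+\frac{L}{1+x}\Bigr)\log\frac{x^2}{0.9}\le\log\frac{k}{0.9}+0.9L .
\]
It follows that $2^L\pi\ge0.9\cdot2^{0.1L}/k\ge0.9k^2\ge4k$.
\end{proof}

The two sides fix one such sequence for each $v$ and apply it to any set of $k+v$ pages through the order of the universe. A string of $L$ bits then \emph{names} a subset.

The paging algorithm is given as Algorithm~\ref{alg:main}. It keeps a set $P$ of \emph{pending} pages, which were named in the previous block. It postpones their deletion to the end of the current block, so that new pages can take their places.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\State start with a shuffled list of $A_0$ and $P:=\emptyset$
\For{each block}
  \State $V:=$ the pages on the list that are not in $P$
  \For{each request $r$ of the block}
    \If{$r$ is on the list}
      \State $\op{Promote}(r)$ and set $P:=P\setminus\{r\}$
    \ElsIf{$P\neq\emptyset$}
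      \State remove the smallest page $x$ from $P$ and $\op{Replace}(x,r)$
    \Else
      \State $\op{Insert}(r)$
    \EndIf
  \EndFor
  \State $\op{Delete}(x)$ for every $x\in P$, in increasing order
  \State $M:=$ the subset of $V$ named by the $L$ bits of this block
  \State $P:=$ the pages of $M$ that were not requested in this block
\EndFor
\end{algorithmic}
\caption{The paging algorithm of Theorem~\ref{thm:main}}
\label{alg:main}
\end{algorithm}

The sets $V$ and $P$ and the sequence of operations do not depend on the order of the list. So the encoder can compute them, and Lemma~\ref{lem:list} applies. At the start of a block, the encoder uses Lemma~\ref{lem:code} to choose a set $M\subseteq V$ disjoint from the current reference cache. It sends the name of $M$ during the block.

Let $V_j$ and $P_j$ be the sets $V$ and $P$ at the start of block $j\ge1$. Let $R_j$ be the set of pages requested in the block, and $M_j$ the set named in it. Put $v_0=a_0=e_0=0$ and
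\[
 v_j=|V_j|-k,\quad z_j=|P_j|,\quad a_j=|R_j\setminus V_j|,\quad e_j=|R_j\cap M_j|,\quad u_j=v_j+z_j .
\]
The list has length $k+u_j$ at the start of block $j$.

\begin{observation}
\label{obs:block}
The condenser is well defined, and the following hold for every block $j$.
\begin{enumerate}
\item[(i)] At the start of the block, the reference cache is contained in $V_j$. The reference faults at least $a_j+e_j$ times in the block.
\item[(ii)] $z_j=m(v_{j-1})-e_{j-1}$, \ $u_j=v_{j-1}+a_{j-1}$, and $u_{j+1}=u_j+a_j-z_j$.
\item[(iii)] The block has $(z_j-a_j)^+$ deletions, and the length of the list stays between $k+u_j$ and $k+u_{j+1}$.
\end{enumerate}
\end{observation}
\begin{proof}
A pending page was requested neither in the previous block nor so far in the current one, so it is never the head.

Call the first request in the block to a page outside $V_j$ an \emph{arrival}. If $P\ne\emptyset$, an arrival takes one page out of $P$ and preserves the length of the list. Otherwise it lengthens the list by one. Other requests change neither $P$ nor the length. This gives (iii).

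After the deletions, the list consists of $V_j\cup R_j$. Thus $P_{j+1}=M_j\setminus R_j$ and $V_{j+1}=(V_j\setminus M_j)\cup R_j$, which gives (ii).

For (i), we use induction, starting from $V_1=A_0$. The reference begins block $j$ inside $V_j\setminus M_j$ and loads only requested pages, so it ends inside $V_{j+1}$. It must load every page of the disjoint sets $R_j\setminus V_j$ and $R_j\cap M_j$.
\end{proof}

We amortize the cost with the potential $\Phi(u)=\sum_{i=1}^u(1+\psi(i))$. For each surplus entry of the list, it reserves one unit for its deletion and $\psi$ for the faults incurred while waiting for it to be named.

\begin{lemma}
\label{lem:block}
Let $C_j$ be the expected cost of block $j$, and let $\delta_j=a_{j-1}+a_j+z_j$. Then
\[ C_j+\Phi(u_{j+1})-\Phi(u_j)\le 2a_j+2e_{j-1}+\frac{3L^2}{K}\,\delta_j . \]
\end{lemma}
\begin{proof}
Write $a,z,\delta$ for $a_j,z_j,\delta_j$, and write $\theta,\psi,m$ for the values of these functions at $v_{j-1}$. By Observation~\ref{obs:block}(ii), every $u$ between $u_j$ and $u_{j+1}$ satisfies $|u-v_{j-1}|\le\delta$. For such $u$, we have $|\theta(u)-\theta|\le\delta/K$ and $|\psi(u)-\psi|\le L\delta/K$.

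Each of the $a$ arrivals costs at most $1$, and the other $L-a$ requests are promotions. Since $0\le a,z\le L$, Lemma~\ref{lem:list} and Observation~\ref{obs:block} give
\begin{align*}
 C_j&\le a+(L-a)\theta+(z-a)^+(1-\theta)+2L\delta/K,\\
 \Phi(u_{j+1})-\Phi(u_j)&\le(1+\psi)(a-z)+L^2\delta/K .
\end{align*}
Substitute $z=m-e_{j-1}$ and use $1+\psi\le2$. The sum of the two lines is then at most $G(a)+2e_{j-1}+3L^2\delta/K$, where
\[ G(y)=y+(L-y)\theta+(m-y)^+(1-\theta)+(1+\psi)(y-m). \]
The function $G$ is convex. By~\eqref{eq:two} and $m\le L$,
\[
 G(0)=L\theta-m(\theta+\psi)\le0,
 \qquad
 G(L)=2L+L\psi-m(1+\psi)\le2L .
\]
Therefore $G(a)\le2a$.
\end{proof}

\ThmMain*
\begin{proof}
Repeating the last request does not change $\rf$, so we may assume that the last block is complete. Observation~\ref{obs:block}(i) gives $\sum_j(a_j+e_j)\le\rf$. Since $u_1=0$ and $u_{j+1}=u_j+a_j-z_j\ge0$ for all $j$, we have $\sum_jz_j\le\sum_ja_j$. Hence $\sum_j\delta_j\le3\rf$. Summing Lemma~\ref{lem:block} over the blocks, with $\Phi(0)=0$ and $\Phi\ge0$, yields
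\[ \E[\alg]\le\Bigl(2+\frac{9L^2}{K}\Bigr)\rf . \qedhere \]
\end{proof}

\subsection{Condenser with lookahead}

\ThmLook*
\begin{proof}
Use blocks of length $B=\lfloor D/2\rfloor\ge10k$. The \emph{items} of a block are the pages held by the algorithm at its start and its requests, at most $B+k$ in all. \emph{Flag} an item if the reference evicts its page later in the block, before the page is requested again. The number of flags is at most the number $f$ of faults of the reference in the block.

The algorithm drops flagged initial pages at the start of the block, and drops the page of a flagged request right after serving it. It then always holds a subset of the reference cache, and its total cost is at most the total number of flags. Both statements remain true if additional items are flagged.

In the first block, we flag everything, which adds a constant to the cost. The flags of any later block are sent during the preceding block, which the lookahead permits. The first bit selects one of two cases.

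If there are at most $(B+k)/4$ flags, the encoder sends the index of the flagged set. The binary entropy of $1/4$ is below $0.82$, so there are at most $2^{0.82(B+k)}\le2^{B-1}$ such sets.

Otherwise $f>B/4$. The encoder sends the status of the first $B-1$ items, and the remaining items are all treated as flagged. This adds at most $k+1\le4(k+1)f/B$ flags. The overhead is thus $1+4(k+1)/B$.
\end{proof}

\section{Condensers with probe predictions}
\label{sec:probe}

In this section, the two sides share random bits. To \emph{probe} a list, they use these bits to select a uniformly random page from the set of its non-head pages. The correct prediction is $1$ if this page is dead and $0$ otherwise. The algorithm deletes the page if it receives a $1$.

The order of the list is still private to the algorithm. Prediction errors may depend on the instance and on the probes so far, but not on this order. Lemma~\ref{lem:list} therefore applies after conditioning on the shared bits and the predictions.

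\subsection{Unweighted paging}

\ThmProbe*
\begin{proof}
Serve each request by $\op{Promote}$ if the page is on the list, and by $\op{Insert}$ otherwise. Then, if the list has more than $k$ pages, probe it.

By Observation~\ref{obs:charge}, at most $\rf$ deletions concern dead pages. Every other deletion is due to an incorrect $1$. So deletions cost at most $\rf+\eta_1$.

Suppose that $r_t$ is inserted although the reference does not fault. The reference is lazy, so it has held $r_t$ since the previous request to it, or since the start. The page was on the list at that time, so it has since been deleted because of an incorrect $1$. Thus insertions cost at most $\rf+\eta_1$.

A promotion on a list of length $k+u$ has expected cost at most $\theta(u)$. Afterwards, at least $u$ of the $K+u$ non-head pages are dead, so this step probes a dead page with probability at least $\theta(u)$. Each such probe either deletes a dead page or receives an incorrect $0$. Hence promotions cost at most $\rf+\E[\eta_0]$ in expectation. Adding the three bounds proves the theorem.
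\end{proof}

\subsection{Weighted paging}

Probing handles pages of similar weight. The encoder must now also say how to divide the cache among different weights.

\ThmWeighted*
\begin{proof}
Round the weights up to powers of two. It suffices to prove overhead $21$ for the rounded weights. \emph{Class} $i$ consists of the pages of weight $2^i$.

For each class $i$, the algorithm keeps a shuffled list $U_i$ and a quota $k_i\ge0$, with $\sum_ik_i=k$. It caches the first $\min\{k_i,|U_i|\}$ entries of $U_i$. Initially, $U_i$ consists of the pages of class $i$ in $A_0$, and $k_i=|U_i|$. Let $c_i$ be the current number of pages of class $i$ in the reference cache, and let
\[ \Delta_l=\sum_{j\le l}(k_j-c_j). \]

On a request to a page of class $i$, the algorithm promotes or inserts it in $U_i$. The bit then answers one of three questions.
\begin{enumerate}
\item Is $\Delta_{i-1}>0$? If so, transfer one unit of quota to class $i$ from the nearest lighter class with positive quota.
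\item Is $\Delta_i<0$? If so, transfer one unit of quota to class $i$ from the nearest heavier class with positive quota.
\item Is the page selected by a probe of $U_i$ dead? If so, delete it. If $|U_i|=1$, nothing happens.
\end{enumerate}
In the first two cases, a positive answer implies that the required class exists. If $k_i<c_i$, then $\Delta_i<\Delta_{i-1}$, so at least one of the first two answers is positive.

If $k_i\ge1$, the question is chosen uniformly using the shared bits. If $k_i=0$, then $k_i<c_i$, since the reference holds the requested page. In this case the first question is asked, and a negative answer is treated as a positive answer to the second. Either way, the step ends with $k_i\ge1$, so the request is served.

Let $X$ be the total weight of the deleted pages. Let $T$ be the sum, over all transfers, of the weight $2^i$ of the receiving class $i$. By Observation~\ref{obs:charge}, $X\le\rf+W$.

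To bound $T$, consider $\Psi=\sum_l2^l|\Delta_l|$, which is initially $0$. When the reference exchanges a page of class $j$ for one of class $i$, $\Psi$ grows by at most $|2^i-2^j|\le2^i+2^j$. The total growth is thus at most $2\rf+W$. In a transfer from class $j$ to class $i$, all classes strictly between them have quota $0$. If $j<i$, then $\Delta_l\ge\Delta_{i-1}>0$ for $j\le l<i$, and these values decrease by one. If $j>i$, then $\Delta_l\le\Delta_i<0$ for $i\le l<j$, and these values increase by one. No other $\Delta_l$ changes, so $\Psi$ drops by at least $2^{i-1}$. Hence $T\le4\rf+2W$.

We now add up the costs. Each operation on $U_i$ and each transfer to class $i$ loads at most one page, of weight $2^i$. So deletions and transfers cost at most $X+T$. Only dead pages are deleted, so the lists contain the reference cache after every step. Every insertion is therefore a fault of the reference, and insertions cost at most $\rf$.

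Finally, consider a promotion in class $i$. It loads nothing if $k_i=0$ or $|U_i|=1$, so assume otherwise.
\begin{itemize}
\item If $k_i<c_i$, it costs at most $2^i$, and the step makes a transfer to class $i$ with probability at least $1/3$.
\item If $k_i\ge c_i$, it loads a page with probability at most
\[ \frac{(|U_i|-k_i)^+}{|U_i|-1}\le\frac{|U_i|-c_i}{|U_i|-1}. \]
The right-hand side is the probability that a probe of $U_i$ selects a dead page, and the step makes a probe with probability $1/3$.
\end{itemize}
So promotions cost at most $3\E[X+T]$ in expectation. Altogether,
\[ \E[\alg]\le\rf+4\E[X+T]\le21\rf+12W. \qedhere \]
\end{proof}

\section{Lower bounds}
\label{sec:lower}

In this section, we assume without loss of generality that the paging algorithm is lazy. The deterministic bound adds a counting argument to the adversary of Sleator and Tarjan~\cite{ST85}.

\ThmDetLB*
\begin{proof}
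Let $h=h_q(k)$. Use $k+1$ pages, and always request the page that the algorithm lacks. A \emph{round} begins whenever the algorithm and the reference lack the same page $y$, as they do initially.

Given the history, the page that the algorithm lacks after $i$ steps of the round is determined by the $i$ symbols sent in those steps. Over all $1\le i<h$ and all choices of symbols, at most $q+\dots+q^{h-1}<k$ pages arise. So some page $x\ne y$ does not arise. Let the reference serve $y$ by evicting $x$. It has no further fault in the round, which ends when the algorithm lacks $x$. This takes at least $h$ steps. After $n$ requests, we have $\alg=n$ and $\rf\le\lceil n/h\rceil$.
\end{proof}

The remaining bounds use one family of random instances, with parameters $1\le d<k$ and $D\ge0$. An instance has $N$ rounds. A round that starts with reference cache $S$ has three parts.
\begin{enumerate}
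\item Request $d$ fixed \emph{fresh} pages, which have not occurred before. The reference makes room by evicting a uniformly random $d$-subset $Z$ of $S$.
\item Request each of the $k$ pages now in the reference cache.
\item Repeat the last request $D$ times.
\end{enumerate}
The reference pays $d$ per round. It is optimal, since it faults only on fresh pages.

\ThmRandLB*
\begin{proof}
Consider a condenser with $q$ symbols and lookahead $D$. Fix all its random bits, fix a round, and condition on the earlier rounds. This fixes all requests up to the end of part~1. It also fixes all symbols up to that point, except possibly the last $D+d$. So the cache of the algorithm after part~1 belongs to a family of at most $q^{D+d}$ sets, and this family does not depend on $Z$.

Each cache in the family lacks at least $d$ of the $k+d$ pages that are in $S$ or fresh in this round. Choose a set $Y$ of $d$ such pages for each cache. The algorithm faults on the $d$ fresh pages in part~1, and on every page of $Y\setminus Z$ in part~2. Its expected cost in the round is therefore at least $2d-\mu$, where $\mu=\E[\max_Y|Y\cap Z|]$. Averaging over the conditioning and letting $N\to\infty$, it remains to bound $\mu/d$.

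For (a), take $D=0$ and $d=1$. A union bound gives $\mu\le q/k$.

For (b), take $q=2$ and $d=D$, so there are at most $4^d$ sets $Y$. Any fixed set $J$ is contained in $Z$ with probability at most $(d/k)^{|J|}$. By Jensen's inequality,
\[
 (k/d)^{\mu}\le\sum_Y\E\bigl[(k/d)^{|Y\cap Z|}\bigr]
 \le\sum_Y\sum_{J\subseteq Y}(k/d)^{|J|}\Pr[J\subseteq Z]\le4^d\,2^d .
\]
Thus $\mu\le3d/\log(k/d)$.
\end{proof}

We finish by returning to discard and phase predictions. We use the following result~\cite[Theorem~6 of the arXiv version]{ABE23}: in both setups, every randomized $(\alpha,\beta,\gamma)$-competitive algorithm satisfies $\alpha+\beta\ge H_k$ and $\alpha+(k-1)\gamma\ge H_k$.

\PropOld*
\begin{proof}
Take the instances above with $d=1$ and $D=0$. The reference always evicts the only cached page that is never requested again, so it is LFD. Each round contains exactly $k$ distinct pages and begins with a fresh one, so the rounds are the marking phases.

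Consider the $k$ requests in part~2 of any round but the last. In both setups, the correct bit is $1$ for the page evicted in the next round and $0$ for the others. That page is uniform among the $k$ pages and independent of the bits sent so far. If $\ell$ of the $k$ bits sent are $1$, their expected contributions to $\eta_0$ and $\eta_1$ are $1-\ell/k$ and $(k-1)\ell/k$. Counting the one fault of LFD in the round, the expected contribution to $\alpha\opt+\beta\eta_0+\gamma\eta_1$ is at least
\[
 \Bigl(1-\frac\ell k\Bigr)(\alpha+\beta)+\frac\ell k\bigl(\alpha+(k-1)\gamma\bigr)\ge H_k . \qedhere
\]
\end{proof}

\end{document}
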